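\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand\nt[1]{\overline{#1}}

\begin{document}

\begin{center}
\textbf{HOW MANY DEGREES OF BELIEF\\ DOES IT TAKE TO MAKE A CHOICE?}
\par\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Camps, Mora and Saumell obtain several voting rules by revising degrees of
collective belief under logical constraints and then examining, for each option,
the proposition that it is a right choice. We ask which rules can be obtained in
this way when the propositions and the constraints are arbitrary and the
individual opinions are all-or-none. Among the neutral rules that satisfy
reinforcement, one gets exactly the approval-disapproval counts. For strict
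rankings of $n$ options, the rules of Borda and Kemeny are obtained if and only
if $n\le3$, and Schulze's method of paths if and only if $n\le4$. More generally,
let each option be rated by a continuous function of $k$ revised degrees of
belief. The least possible $k$ is of order $\log n$ for Borda's rule, $n$ for the
method of paths, and $n^2$ for ranked pairs and Kemeny's rule.

\bigskip\noindent
\textbf{Classification MSC2020:} \textit{03B42, 91B12, 91B14.}
\end{abstract}

\section{Introduction}

This article is about the scope of the method by which Camps, Mora and Saumell
\cite{cms,dp} derive social choice rules from propositional logic. For the
classical rules that appear below, a general reference is \cite{t6}.

\paragraph{1.1}
In that method, the fraction of voters who hold a proposition is read as a degree
of collective belief. These degrees are revised, by means of the operators max
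and min, until they agree with a set of logical constraints called the doctrine.
To make a choice, one includes for each option $x$ a proposition $q_x$ which says
that $x$ is a right choice. Its acceptability is the revised degree of $q_x$
minus that of its negation, and the options of highest acceptability are the
winners.

By varying the doctrine, \cite{cms} obtains the minimax, plurality and maximin
rules, approval voting, and some new rules. It is natural to wonder how far this
can go. Given a rule, is there a notion of choiceness that produces it? If there
is none, how many revised degrees must be consulted about an option before one
can rate it?

The question is already of interest for the method of paths. That method does
come from a doctrine, namely transitivity \cite[\S4]{cms}. However, the fate of
$x$ is read there from its comparisons with all the other options. One would like
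to know whether a better doctrine could condense them into a single proposition.

\paragraph{1.2}
It is remarked in \cite[\S8]{cms} that the restriction to max and min excludes
the rules of Borda and Kemeny. The matter is not so immediate. Consider the
following votes and their Llull matrix, whose entry $V_{xy}$ is the number of
people who prefer $x$ to $y$:
\[
4:\ a\succ b\succ c,\qquad 3:\ b\succ c\succ a;\qquad\qquad
\begin{array}{|c|c|c|}
\hline a&4&4\\ \hline 3&b&7\\ \hline 3&0&c\\ \hline
\end{array}\,.
\]
The symmetric prominence doctrine \cite[\S6.3]{cms} gives to $x$ the
acceptability $\min_{y\ne x}V_{xy}-\min_{y\ne x}V_{yx}$. For $a,b,c$ this equals
$1,3,-4$. The Borda scores are $8,10,3$, which are the same numbers plus $7$. In
fact, whenever $N$ people rank three options $x,y,z$, one has
\begin{equation}\label{eq:borda3}
\min(V_{xy},V_{xz})-\min(V_{yx},V_{zx})\,=\,V_{xy}+V_{xz}-N.
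\end{equation}
So Borda's rule for three options is already among the rules of \cite{cms}.
Moreover, we will see that the rules of Copeland and Slater, which are also
defined by sums, can be obtained for any number of options.

\paragraph{1.3}
We allow any doctrine, with any number of auxiliary propositions, and we let the
voters pronounce themselves on any of these propositions. We do require that each
voter be consistent, and that he either hold a proposition or not hold it. A rule
that selects the options of highest acceptability in such a setting will be
called an acceptability rule. The width of a rule will be the least $k$ such that
its winners are the top-rated options when each option is rated by a continuous
function of $k$ revised degrees.

For strict rankings of $n$ options our results are as follows:
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Rule & Acceptability rule & Width & Section\\
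\hline
Any tournament solution & for all $n$ & at most $1$ & 2\\
Borda & if and only if $n\le3$ & $\Theta(\log n)$ & 3\\
Method of paths & if and only if $n\le4$ & $\Theta(n)$ & 4\\
Ranked pairs & not for $n\ge5$ & $\Theta(n^2)$ & 4\\
Kemeny & if and only if $n\le3$ & $\Theta(n^2)$ & 5\\
\hline
\end{tabular}
\end{center}
In particular, the method of paths, although built from max and min, is much
farther from being a notion of choiceness than Borda's rule. The negative results
about it hold for every rule that chooses among the Split Cycle winners
\cite{hp}. We also determine all the neutral acceptability rules that satisfy
reinforcement: each of them counts approvals minus disapprovals, for a suitable
way of reading the ballots.

\paragraph{1.4}
We do not know of earlier results on these questions. The classification just
mentioned rests on Myerson's extension \cite{myerson} of Young's characterization
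of scoring rules \cite{young75}. Our contribution to it is to find which scores
can occur. Xia and Conitzer \cite{xc} studied the rules that are decided by
comparing finitely many linear functions of the profile. Those functions have
arbitrary coefficients, and the resulting class is much wider than that of
acceptability rules. Compilation complexity \cite{clmr} measures how much must be
remembered about a set of votes. Width is a different measure, since the revision
may read everything and only its output is counted. Our lower bounds for it use a
dimension count in the spirit of the theory of message spaces \cite{mr}.

\section{General framework}

In this section we fix the definitions and collect the tools. The proofs of
Proposition~\ref{st:poly} and of the three lemmas are given in the appendix.

\paragraph{2.1}
Let $A$ be a set of $n\ge3$ options, and $B$ a finite set of possible ballots.
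A \textbf{profile} $\mu$ specifies how many voters cast each ballot. A
\textbf{rule} assigns to each profile a non-empty set of winners. All our rules
are unaffected by multiplying $\mu$ by a positive constant, so we let profiles
have non-negative rational entries. A vector with positive real entries will be
called a \textbf{positive point}.

The \textbf{tally} of a set $E\subseteq B$ is $\mu(E)=\sum_{b\in E}\mu(b)$, and
we put $|\mu|=\mu(B)$. A function $\ell$ on $B$ is identified with the linear form
$\ell(\mu)=\sum_b\ell(b)\mu(b)$. When we speak of the values that $\ell$ takes, we
mean its values on single ballots.

For the named rules, $B$ is the set of all strict rankings of $A$. In this case
we write $M_{xy}=V_{xy}-V_{yx}$ for the margins. Any rational skew-symmetric
matrix is the matrix of margins of a profile with positive entries. Indeed, as in
\cite{mcg}, the two rankings $x\succ y\succ z_1\succ\dots\succ z_{n-2}$ and
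$z_{n-2}\succ\dots\succ z_1\succ x\succ y$ together affect only the margin between
$x$ and $y$, and one copy of every ranking affects none.

\paragraph{2.2}
A \textbf{doctrine} $\mathcal D$ is a set of clauses on a finite set $\varPi$ of
literals, subject to the conditions of \cite[\S2.1]{cms}: it is satisfiable, its
clauses are prime and have at least two literals, and it includes every clause
$p\lor\nt p$. One step of revision replaces a valuation $V$ by
\begin{equation}\label{eq:step}
V'(p)\,=\,\max_{C\in\mathcal D,\ C\ni p}\ \ \min_{\alpha\in C,\ \alpha\ne p}
V(\nt\alpha).
\end{equation}
Iteration leads to an invariant valuation $V^*$. The \textbf{revised degrees} are
the numbers $v^*(p)=V^*(p)/|\mu|$.

A \textbf{model} consists of a doctrine and, for each ballot $b$, a set
$\varPi_b$ of literals that is satisfiable together with the doctrine. These are
the literals held by a voter who casts $b$. The initial valuation is
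\[
V(p)\,=\,\mu(\{b\in B\mid p\in\varPi_b\}).
\]
A voter may hold neither $p$ nor $\nt p$, so the zero initial values used in
\cite{cms} are allowed. A model can depend on $n$ in any way, and it need not be
symmetric.

A rule is an \textbf{acceptability rule} if there are a model and literals $q_x$
$(x\in A)$ such that, for every profile, the winners are the options that maximize
\[
a_x\,=\,V^*(q_x)-V^*(\nt q_x).
\]
A rule has \textbf{width} at most $k$ if there are a model, literals
$q_{x1},\dots,q_{xk}$ and continuous functions $\varphi_x:[0,1]^k\to\mathbb R$
such that, for every profile, the winners are the options that maximize the
\textbf{rating}
\[
\varphi_x\big(v^*(q_{x1}),\dots,v^*(q_{xk})\big).
\]
If no $k$ will do, the width is infinite. Acceptability rules have width at
most~$2$.

\paragraph{2.3}
By a \textbf{max-min polynomial} we mean a function of $\mu$ that is built from
tallies by means of max and min. Such a function is defined and continuous for
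real $\mu$ too. The zero function is one of them, being the tally of the empty
set. Two max-min polynomials are \textbf{compatible} if they are not both equal
to $1$ on any profile with a single voter.

\begin{proposition}\label{st:poly}
\textup{(a)} In any model, $V^*(p)$ and $V^*(\nt p)$ are compatible max-min
polynomials.
\textup{(b)} Given finitely many compatible pairs $(U_i,N_i)$, there is a model
with literals $q_i$ such that $V^*(q_i)=U_i$ and $V^*(\nt q_i)=N_i$. Its doctrine
can be taken in Blake canonical form.
\end{proposition}

Thus, if the winners are the options $x$ that maximize, or those that minimize,
a max-min polynomial $F_x$, then we have an acceptability rule of width at
most~$1$. For strict rankings this covers the minimax, plurality, maximin and
comprehensive prominence winners of \cite{cms}. The symmetric prominence and
goodness methods, on ballots without ties, are acceptability rules by definition.

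A tournament solution $S$ assigns a non-empty set $S(T)\subseteq A$ to every
tournament $T$ on $A$. We view it as the rule that selects the union of the sets
$S(T)$ over all the tournaments $T$ that contain the strict majority relation.

\begin{corollary}\label{st:tour}
Every tournament solution is an acceptability rule of width at most~$1$.
\end{corollary}

\begin{proof}
The quantity $\min_{(y,z)\in T}V_{yz}$ has the same value, at least $|\mu|/2$, for
all the tournaments just mentioned. For any other tournament it is less than
$|\mu|/2$. So it suffices to let $F_x$ be its maximum over all $T$ with
$x\in S(T)$, or zero if there is no such $T$.
\end{proof}

\paragraph{2.4}
The negative results come from looking at the places where the winner changes.
The simplest case is a wall between two options.

\begin{lemma}\label{st:wall}
Consider an acceptability rule, two different options $x,y$, a non-zero function
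$\ell$ on $B$, and an open set $G$ of positive points that meets the hyperplane
$\ell=0$. Assume that, for the profiles in $G$, $x$ is the only winner when
$\ell>0$, and $y$ is a winner when $\ell<0$. Then a positive multiple of $\ell$
takes all its values in $\{0,\pm1,\pm2\}$.
\end{lemma}

We also need places where several walls meet. Let us restrict the ballots to a
subset $\Omega\subseteq B$. Let $\ell_1,\dots,\ell_m$ be linearly independent
integer-valued functions on $\Omega$, and $L\subseteq\mathbb R^\Omega$ the
subspace where all of them vanish. Let $G\subseteq\mathbb R^\Omega$ be an open set
of positive points that meets $L$. These data form a \textbf{junction} if the
following condition holds:
\begin{itemize}
\item[(J)] Any non-zero linear combination of $\ell_1,\dots,\ell_m$ that takes all
its values in $\{0,\pm1\}$ is one of the $\pm\ell_j$.
\end{itemize}
The junction is \textbf{smooth} if there is no such combination at all.

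\begin{lemma}\label{st:local}
For any junction there is a ball $N\subseteq G$, centred at a profile
$\mu_0\in L$, with the following property. On $N$, each max-min polynomial
coincides with a single tally, or else with the maximum or the minimum of two
tallies whose difference is one of the $\ell_j$. For a smooth junction only the
first case occurs.
\end{lemma}

\begin{lemma}\label{st:width}
Consider a junction, a rule of width at most $k$, and two options $x,y$ such that:
\begin{itemize}
\item[\textup{(i)}] Both $x$ and $y$ win at every profile $\mu\in G\cap L$.
\item[\textup{(ii)}] For every such $\mu$ and every rational vector
$\delta\notin L$, after replacing $\delta$ by $-\delta$ if necessary, exactly one
of $x,y$ wins at $\mu+\varepsilon\delta$ for all small rational $\varepsilon>0$.
\end{itemize}
Then there are at most $4k$ subsets of $\Omega$ whose indicator functions,
together with the constant $1$, span a space that contains every $\ell_j$.
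Moreover, $m\le4k$. For a smooth junction, $4k$ can be replaced by $2k$ in both
statements.
\end{lemma}

\section{Reinforcement}

A rule satisfies \textbf{reinforcement} if, whenever two electorates have some
winner in common, the winners of their union are exactly the common winners. In
\S3.1 the set $B$ is any finite set on which the permutations of $A$ act. A rule
is \textbf{neutral} if it commutes with this action.

\paragraph{3.1 Approval-disapproval counts.}
By an \textbf{approval-disapproval count} we mean a rule whose winners maximize
$\sum_b\mu(b)\,c_x(b)$, where every $c_x(b)$ belongs to $\{-1,0,1\}$. It amounts
to reading each ballot as a list of approved and disapproved options, and then
applying the CAV rule of \cite{fel}. In \cite[\S7.1]{cms} that rule arises as a
special case of the goodness method. The next theorem shows that no doctrine gives
any other neutral rule with reinforcement.

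We will use Myerson's theorem \cite{myerson}, which reads as follows. Let a
neutral rule on the integer profiles satisfy reinforcement. Assume also that, for
any $\mu$ and $\nu$, the winners of $t\mu+\nu$ are among those of $\mu$ for all
large integers $t$. Then there are real functions $s_x$ on $B$ such that the
winners are the options that maximize $s_x(\mu)$. (All options win when there are
no voters.)

\begin{theorem}\label{st:cav}
A neutral rule is an acceptability rule and satisfies reinforcement if and only if
it is an approval-disapproval count.
\end{theorem}

\begin{proof}
Such a count clearly satisfies reinforcement. It is an acceptability rule by
Proposition~\ref{st:poly}, applied to the tallies of the disjoint sets
$\{c_x=1\}$ and $\{c_x=-1\}$.

Conversely, consider a neutral acceptability rule with reinforcement. Since
$a_x(t\mu+\nu)/t$ tends to $a_x(\mu)$, Myerson's theorem provides scores $s_x$. By
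neutrality, the scores $b\mapsto s_{\pi x}(\pi b)$ give the same winners for every
permutation $\pi$, and hence so does their sum over $\pi$. We may therefore assume
that
\begin{equation}\label{eq:sym}
s_{\pi x}(\pi b)\,=\,s_x(b).
\end{equation}
If two of the functions $s_x$ coincide, then all of them do by (\ref{eq:sym}), and
we take $c_x=0$.

Otherwise, the hyperplanes $s_x=s_y$ divide the positive points into open cells,
each of them with a single winner. By neutrality, this winner is not the same in
all cells. So there are two cells with a common facet and different winners $x,y$.
By continuity, that facet lies in the hyperplane $s_x=s_y$. Lemma~\ref{st:wall}
allows us to rescale the scores so that $s_x-s_y$ takes its values in
$\{0,\pm1,\pm2\}$. By (\ref{eq:sym}), the same is then true for every pair of
options. It only remains to put $c_x(b)=s_x(b)-\min_z s_z(b)-1$.
\end{proof}

\paragraph{3.2 Borda's rule.}
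From now on the ballots are strict rankings. Borda's rule maximizes
$\beta_x(\mu)$, where $\beta_x(b)$ is the number of options below $x$ in $b$.

\begin{theorem}\label{st:borda}
Borda's rule is an acceptability rule if and only if $n\le3$. Its width $k$
satisfies $\frac12\log_2(2n-2)\le k\le\lceil\log_2n\rceil$.
\end{theorem}

\begin{proof}
For $n=3$ it is an acceptability rule by (\ref{eq:borda3}). In general, let
$\ell=\beta_x-\beta_y$, and let $G$ be the set of positive points where both $x$
and $y$ score more than any other option. This set meets $\ell=0$. The function
$\ell$ takes the $2n-2$ values $\pm1,\dots,\pm(n-1)$. For $n\ge4$ these include $1$
and $3$, so Lemma~\ref{st:wall} shows that we do not have an acceptability rule.

Since $\ell$ takes at least four values, $\ell$ and $G$ form a smooth junction.
Conditions (i) and (ii) of Lemma~\ref{st:width} clearly hold. Therefore $\ell(b)$
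is determined by whether or not $b$ belongs to each of at most $2k$ sets, which
gives $2n-2\le2^{2k}$.

For the upper bound, let $E_{xi}$ be the set of ballots $b$ for which the binary
expansion of $\beta_x(b)$ contains $2^i$. Then
$\beta_x(\mu)=\sum_i2^i\mu(E_{xi})$, a sum of $\lceil\log_2n\rceil$ terms.
\end{proof}

\section{Immunity}

Let us call $V_{xy}$ the strength of the link $x\to y$. The strength of a path is
that of its weakest link, and $Q_{xy}$ will denote the greatest strength of a path
from $x$ to $y$. This is the revised value of `$x$ is preferable to $y$' in the
transitivity doctrine \cite[\S4]{cms}. For distinct $x,y,z$ one has
$Q_{xz}\ge\min(Q_{xy},Q_{yz})$. The \textbf{method of paths} selects the options
$x$ such that $Q_{xy}\ge Q_{yx}$ for all $y\ne x$. There is always at least one
\cite{schulze}.

An option $x$ is \textbf{immune} if $Q_{xy}\ge V_{yx}$ for all $y\ne x$. In other
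words, any majority against $x$ can be answered by a path that is at least as
strong. This idea goes back to Heitzig \cite{heitzig}. The immune options are the
Split Cycle winners of Holliday and Pacuit, and they include the winners of the
method of paths and of ranked pairs \cite{hp}.

\paragraph{4.1 Up to four options.}
In \cite[\S6.4.4]{cms} there is an example with four options where comprehensive
prominence does not break a cycle at its weakest link, which leads the authors to
run their method a second time. For this number of options a single revision can
do the job.

\begin{proposition}\label{st:four}
For $n\le4$ the method of paths is an acceptability rule.
\end{proposition}

\begin{proof}
Consider the max-min polynomials
\[
U_x=\min_{y\ne x}Q_{xy},\qquad \tau_x=\max_{y\ne x}Q_{yx},\qquad
\Gamma=\max_{y\ne z}\,\min(Q_{yz},Q_{zy}),
\]
and put $N_x=\max(\tau_x,\Gamma)$. With a single voter, $U_x=1$ means that $x$ is
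ranked first, and then $N_x=0$. By Proposition~\ref{st:poly}, it suffices to show
that the winners of the method of paths are the options that maximize $U_x-N_x$.

Let $R=\max_yU_y$, and let $w$ be a winner. If $y\ne w$ has $U_y=R$, then
$Q_{wy}\ge Q_{yw}\ge R$, and hence $Q_{wz}\ge\min(Q_{wy},Q_{yz})\ge R$ for every
other $z$. So $U_w=R$. Also, $Q_{yw}=\min(Q_{yw},Q_{wy})\le\Gamma$ for all
$y\ne w$, so $N_w=\Gamma$. Therefore the maximizers of $U_x-N_x$ are the options
with $U_x=R$ and $\tau_x\le\Gamma$, and they include all the winners. Notice also
that $R\ge|\mu|/2$, because $Q_{wy}\ge\max(V_{wy},V_{yw})$.

Assume now that a maximizer $x$ is not a winner. Then, for some $y$,
\[
\Gamma\,\ge\,Q_{yx}\,>\,Q_{xy}\,\ge\,R\,\ge\,|\mu|/2.
\]
There is a cycle whose links have strength at least $\Gamma$. Since
$\Gamma>|\mu|/2$, it contains at least three options. Since $Q_{xy}<\Gamma$, it
does not contain both $x$ and $y$. So it contains every option except one of these
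two. In both cases, $y$ reaches every other option by a path of strength at least
$Q_{yx}$. This gives $U_y>R$, a contradiction.
\end{proof}

\paragraph{4.2 Five or more options.}
The preceding construction has no counterpart for larger $n$, even if we are
content with any immune winner.

\begin{theorem}\label{st:immune}
Consider a rule whose winners are always immune. Its width is at least $(n-2)/4$.
If $n\ge5$, then it is not an acceptability rule.
\end{theorem}

\begin{proof}
We may assume that the width $k$ is finite. Since the ratings are continuous, an
option that wins along a sequence of profiles also wins at any profile to which
they converge. We will build a junction of $m=n-2$ comparisons, each of which is
able to eliminate the same option.

\smallskip\noindent\emph{The junction.}
Name the options $z,x_0,\dots,x_m$. The set $\Omega$ has one ranking for each
$h\in\{0,\dots,m\}$ and each choice of signs $s_{h+1},\dots,s_m$. We start from
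\[
x_0\succ z\quad\text{if } h=0,\qquad\qquad
z\succ x_h\succ\dots\succ x_1\succ x_0\quad\text{if } h\ge1.
\]
Then, for $j=h+1,\dots,m$ in turn, we put $x_j$ at the top if $s_j=1$ and at the
bottom if $s_j=-1$. In all of these rankings, $x_j$ lies above all of
$x_0,\dots,x_{j-1}$ or below all of them. So we can write
\[
w_0=V_{x_0z},\qquad w_j=V_{x_jx_i}\ \ (i<j),\qquad u_j=V_{zx_j},\qquad
\ell_j=w_j-u_j,
\]
where $1\le j\le m$. On the ranking just described,
\[
(\ell_1,\dots,\ell_m)\,=\,(0,\dots,0,s_{h+1},\dots,s_m).
\]
Taking $h=0$ shows that the largest value of $\sum_j\alpha_j\ell_j$ is
$\sum_j|\alpha_j|$. Taking $h=m-1,\dots,0$ in turn shows that this combination is
integer-valued only when all the $\alpha_j$ are integers. Hence the $\ell_j$ are
linearly independent and satisfy~(J).

Let $G$ be the set of positive points where
\[
w_0\ >\ u_1,w_1\ >\ u_2,w_2\ >\ \cdots\ >\ u_m,w_m\ >\ |\mu|/2.
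\]
A profile whose entries depend only on $h$ lies in $L$. It has
$u_j=w_j=\frac12(|\mu|+\mu(h\ge j))$ and $w_0=\mu(h=0)$. So it belongs to $G$ as
soon as its entries are positive and $\mu(h=0)>\frac23|\mu|$.

\smallskip\noindent\emph{The winners.}
In $G$, the links stronger than $|\mu|/2$ are $x_0\to z$, the links $z\to x_j$ for
$j\ge1$, and the links $x_j\to x_i$ for $i<j$. This has three consequences:
\begin{itemize}
\item The option $z$ is not immune, since the strongest link into $x_0$ has
strength $w_1<w_0$.
\item If $\ell_j>0$, then no $x_i$ with $i<j$ is immune, since the strongest link
into $x_j$ has strength $u_j<w_j$.
\item If $\ell_j<0$, then $x_j$ is not immune, since the strongest link out of
$x_j$ has strength $w_j<u_j$.
\end{itemize}
So $x_m$ is the only winner when $\ell_m>0$, and $x_0$ is the only winner when all
the $\ell_j$ are negative. Using also continuity, we obtain the following facts
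for the profiles in $G$:
\begin{equation}\label{eq:facts}
\begin{gathered}
x_m\text{ wins whenever }\ell_m\ge0;\qquad x_0\text{ wins on }L;\\
x_0\text{ does not win if some }\ell_j>0.
\end{gathered}
\end{equation}

\smallskip\noindent\emph{The width.}
We apply Lemma~\ref{st:width} to $x_0$ and $x_m$. Condition (i) is contained in
(\ref{eq:facts}). So is condition (ii), if we choose the sign of $\delta$ so that
the last non-zero $\ell_j(\delta)$ is positive. Therefore $n-2\le4k$.

\smallskip\noindent\emph{Acceptability rules.}
Assume that the rule is one of these, and let $N$ be the ball of
Lemma~\ref{st:local}. On the part of $N$ where all $\ell_j\ge0$, each max-min
polynomial is a single tally. So $a_{x_m}-a_{x_0}$ agrees there with a linear form
$f$ that takes its values in $\{0,\pm1,\pm2\}$. By (\ref{eq:facts}), $f$ vanishes
at the profiles of $N\cap L$, and hence on $L$. Thus $f=\sum_j\alpha_j\ell_j$,
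where the $\alpha_j$ are integers.

Now take a profile in $N$ with $\ell_j>0$ and $\ell_i=0$ for $i\ne j$. By
(\ref{eq:facts}), $x_m$ wins there and $x_0$ does not. So $\alpha_j\ge1$ for every
$j$. It follows that $m\le\sum_j\alpha_j\le2$, that is, $n\le4$.
\end{proof}

\begin{corollary}\label{st:paths}
The method of paths is an acceptability rule if and only if $n\le4$. Its width
lies between $(n-2)/4$ and $2(n-1)$.
\end{corollary}

\begin{proof}
Only the upper bound remains. Let us rate $x$ by
$\min_{y\ne x}(Q_{xy}-Q_{yx})/|\mu|$. This is non-negative exactly for the
winners, and it can be positive only for a unique winner. So the winners are the
top-rated options.
\end{proof}

Up to a constant factor, then, the transitivity doctrine is the most economical
way of finding an immune option.

\paragraph{4.3 Ranked pairs.}
Tideman's rule \cite{tideman} goes through the majorities in decreasing order of
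strength. Each of them is locked unless it would close a cycle of locked ones. The
winner is the option that no locked majority enters. In the event of ties, every
way of breaking them contributes its winner.

We will use a general upper bound. Assume that, for each $x$, the normalized Llull
matrices for which $x$ wins form a non-empty closed set. Rating $x$ by minus the
distance to that set shows that the width is at most $n(n-1)/2$. This applies to
ranked pairs, and also to Kemeny's rule below.

\begin{theorem}\label{st:rp}
For $n\ge7$, the width of ranked pairs lies between
$\frac14\lfloor(n-3)/4\rfloor^2$ and $n(n-1)/2$.
\end{theorem}

\begin{proof}
Put $r=\lfloor(n-3)/4\rfloor$, and single out options $x,y,e$ and
$c_i,c_i',d_j,d_j'$ for $1\le i,j\le r$. Take a positive profile on $\Omega=B$
with the following majorities, listed from the strongest to the weakest:
\begin{enumerate}
\item $c_i'\to c_i$, \ $d_j\to d_j'$, \ $y\to c_i$, \ $d_j\to e$ \ and \ $x\to e$.
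\item The $r^2$ couples formed by $c_i\to d_j$ and $d_j'\to c_i'$. The two members
of a couple have the same strength.
\item $e\to y$.
\item $y\to x$.
\item A majority for each remaining pair, directed away from $x$ or $y$ when the
pair contains one of them.
\end{enumerate}
Apart from the ties within couples, all strengths are different. Let $G$ be a
neighbourhood where all the strict inequalities persist, and put
$\ell_{ij}=V_{c_id_j}-V_{d_j'c_i'}$. The majorities of the first group contain no
cycle, so they are always locked.

Assume that $d_j'\to c_i'$ comes first in every couple. Going through the couples
in order, we see that $d_j'\to c_i'$ is locked, since $c_i'$ reaches only $c_i$,
and that $c_i\to d_j$ is then skipped. Afterwards $y$ reaches only the $c_i$, so
$e\to y$ is locked and $y\to x$ is skipped. The winner is $x$.

Otherwise, consider the strongest couple where $c_i\to d_j$ comes first. At that
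moment $d_j$ reaches only $e$, $d_j'$ and some $c_h',c_h$ with $h\ne i$. So
$c_i\to d_j$ is locked. Then $y$ reaches $e$, and $e\to y$ is skipped. The winner
is $y$.

Thus both $x$ and $y$ win on $G\cap L$, whereas only $y$ wins in $G$ when some
$\ell_{ij}>0$. This gives conditions (i) and (ii) of Lemma~\ref{st:width}.

It remains to see that we have a junction. Let $f=\sum\alpha_{ij}\ell_{ij}$, and
fix a pair with $\alpha_{ij}\ne0$. Consider any ranking where $c_i$ is immediately
above $d_j$, and $c_i'$ is immediately above $d_j'$. Reversing these two pairs,
one after the other, changes $f$ by $-\alpha_{ij}$ each time. This proves linear
independence. If $f$ takes its values in $\{0,\pm1\}$, it also proves that
$\alpha_{ij}=\pm1$ and that $f=\alpha_{ij}$ on every such ranking.

Now, for $h\ne i$ and $l\ne j$, one can pass from one such ranking to another by
exchanging adjacent $c_h,d_l$, by moving $d_l$ across the block $c_i,d_j$, or by
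moving $c_h$ across that block. These moves change $f$ by $\pm\alpha_{hl}$,
$\pm\alpha_{il}$ and $\pm\alpha_{hj}$ respectively. So all the other coefficients
vanish, and (J) holds. Lemma~\ref{st:width} now gives $r^2\le4k$.
\end{proof}

\section{Kemeny's rule}

The Kemeny score of a ranking is the sum of the margins $M_{xy}$ over all pairs
where it puts $x$ above $y$. \textbf{Kemeny's rule} selects the first option of
every ranking of highest score. Here the revision is of little help: no doctrine
improves by more than a constant factor on consulting the whole Llull matrix.

\begin{theorem}\label{st:kemeny}
Kemeny's rule is an acceptability rule if and only if $n\le3$. For $n\ge4$, its
width lies between $(n-1)^2/24$ and $n(n-1)/2$.
\end{theorem}

\begin{proof}
For three options it is well known to agree with the maximin rule. In fact, it
then minimizes the sum of the margins by which an option is defeated. Both rules
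select the undefeated options if there are any, and otherwise each option has
exactly one defeat. The upper bound on the width was noticed in \S4.3.

Write $n=3r+s+1$ with $r\ge1$ and $s\ge0$. We arrange the options in two chains,
$c_1,\dots,c_{3r}$ and $x,d_1,\dots,d_s$. The first chain is divided into
consecutive triples $T_1,\dots,T_r$. Take a positive profile on $\Omega=B$ with
these margins:
\begin{itemize}
\item Each option has a margin $H$ over the later members of its own chain.
\item The margins of each $d_j$ over the members of each triple are, in order,
$1,1,-2$.
\item The margins of $x$ over $c_1,c_2,c_{3r}$ are $1,1,-2$. Its margins over the
other $c_i$ are zero.
\end{itemize}
For large $H$, every optimal ranking respects both chains. The score of such a
ranking is a constant minus $2\sum_a\sum_{c\text{ above }a}M_{ac}$, where $a$ runs
over the second chain and $c$ over the first. Each inner sum extends over an
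initial segment of the first chain, and it is non-negative. For $a=d_j$, it
vanishes exactly when $d_j$ does not split a triple. For $a=x$, it vanishes
exactly when $x$ is above or below the whole first chain.

So the optimal rankings are of two kinds. One of them is
\[
c_1\succ\dots\succ c_{3r}\succ x\succ d_1\succ\dots\succ d_s.
\]
The others begin with $x$, respect both chains and split no triple. Let $G$ be a
neighbourhood where every optimal ranking is still one of these. Put
\[
\ell_0=\sum_{i=1}^{3r}M_{xc_i},\qquad \ell_{ij}=\sum_{c\in T_i}M_{d_jc}.
\]
The score of a ranking of the second kind minus that of the displayed one is
\begin{equation}\label{eq:stair}
2\,\Big(\ell_0+\sum_{d_j\text{ above }T_i}\ell_{ij}\Big).
\end{equation}
The forms (\ref{eq:stair}) span the same space as $\ell_0$ and the $\ell_{ij}$.
Indeed, we can start with all the $d_j$ at the bottom and raise them above all the
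triples, one exchange at a time.

On $G\cap L$ all the forms (\ref{eq:stair}) vanish, so both $x$ and $c_1$ win. If
$\delta\notin L$, then one of these forms is positive at $\delta$ or at $-\delta$.
A small displacement in that direction leaves $x$ as the only winner. So
conditions (i) and (ii) of Lemma~\ref{st:width} hold.

Consider a linear combination in which $\ell_{ij}$ has a coefficient $\alpha\ne0$.
Place $d_j$ immediately above the three members of $T_i$, and move it down through
them. Each of the three steps changes the combination by $-2\alpha$, so it takes
at least four values. The same argument, with $x$ and $T_1$, applies to $\ell_0$.
So we have a smooth junction with $m=rs+1$, and therefore $2k\ge rs+1$.

For $n\ge4$, let $r\ge1$ be an integer nearest to $(n-1)/6$. Then
$s=n-1-3r\ge0$ and
\[
rs+1\,=\,\frac{(n-1)^2}{12}-3\Big(r-\frac{n-1}{6}\Big)^2+1\,>\,\frac{(n-1)^2}{12},
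\]
which gives the lower bound.

Finally, take $r=1$ and $s=n-4$, and restrict $G$ to the points where all
$\ell_{1j}<0$. By linear independence, this open set still meets $\ell_0=0$. By
(\ref{eq:stair}), the only winner there is $x$ when $\ell_0>0$ and $c_1$ when
$\ell_0<0$. Since $\ell_0$ takes the values $\pm1$ and $\pm3$,
Lemma~\ref{st:wall} shows that we do not have an acceptability rule.
\end{proof}

\section{Recapitulation and concluding remarks}

A doctrine can combine any number of majority decisions into a single proposition.
This is why every tournament solution is a notion of choiceness. What it cannot do
is to combine many independent comparisons between the sizes of majorities. At a
junction, each revised degree depends on at most two tallies, whatever the size of
the doctrine. Immunity gives rise to a junction of $n-2$ conditions, and ranked
pairs and Kemeny's rule give rise to junctions of quadratically many.

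The negative results about the named rules use only strict complete rankings. So
they hold however ties and truncated ballots are treated. On the other hand, they
do depend on the opinions being all-or-none for such rankings, as they are in
\cite{cms}. If a voter could hold `$x$ is good' to the degree $\beta_x/(n-1)$,
then Borda's rule would be obtained for every $n$. Halves would be enough to
escape Theorem~\ref{st:immune}. In fact, $\frac12(|\mu|+V_{xy}-V_{zw})$ would then
be available as an initial value, and it exceeds $|\mu|/2$ exactly when
$V_{xy}>V_{zw}$. The construction of Corollary~\ref{st:tour} could thus be applied
to orderings of the links instead of tournaments.

We have not determined the best constants in the bounds on width. Nor do we know
whether, for every $n$, some neutral acceptability rule always chooses within the
minimal majority-dominant set and has a unique winner for generic profiles. Such a
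rule would avoid the weak points of both the maximin and the comprehensive
prominence methods.

\appendix
\section{Appendix: Technical proofs}

\begin{proof}[Proof of Proposition~\ref{st:poly}]
(a) Fix a threshold, and consider the set of literals whose value is at least that
threshold. By (\ref{eq:step}), this set after one step contains the previous one
and is determined by it. So it is stationary after $|\varPi|$ steps, whatever the
profile and the threshold. Hence $V^*$ results from a fixed number of applications
of (\ref{eq:step}) to tallies.

With a single voter, $V$ lies below a truth assignment $u$ that satisfies the
doctrine. Since $u'=u$ and (\ref{eq:step}) is monotone, we get $V^*\le u$. This
gives compatibility.

(b) It suffices to treat one pair $(U,N)$, since different pairs can use disjoint
sets of atoms. By distributivity, each of $U$ and $N$ is a maximum of terms, where
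a term is a minimum of one or more tallies. For each occurrence of a tally
$\mu(E)$ we introduce a new atom, which is held exactly by the ballots in $E$. We
add one more atom $q$. No other literal is held by anybody.

For a term $t$, let $C_t$ be the disjunction of the negations of its atoms.
Besides the clauses $p\lor\nt p$, the doctrine consists of
\[
q\lor C_t,\qquad \nt q\lor C_{t'},\qquad C_t\lor C_{t'},
\]
where $t$ runs over the terms of $U$ and $t'$ over those of $N$. These clauses are
closed under resolution, and none of them contains another. So they form the Blake
canonical form. None of them is a unit clause.

Given a ballot $b$, make true the atoms that it holds and false the other new
atoms, and make $q$ true exactly when $U$ equals $1$ on that single ballot. By
compatibility, this satisfies the doctrine. So we have a model.

An atom $e\ne q$ occurs unnegated only in $e\lor\nt e$, so its value is never
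revised. Formula (\ref{eq:step}) then gives $V^*(q)=U$ and $V^*(\nt q)=N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{st:wall}]
There are finitely many hyperplanes $\mu(E)=\mu(E')$ with $E\ne E'$. Choose a ball
in $G$, centred on $\ell=0$, that meets none of them except possibly $\ell=0$
itself. On the half of this ball where $\ell>0$, the order of the tallies is
constant. So $a_x-a_y$ agrees there with a form
\[
f(\mu)\,=\,\mu(E_1)-\mu(E_2)-\mu(E_3)+\mu(E_4).
\]
By continuity and the density of the rational points, $a_x-a_y$ is non-negative on
this half and non-positive on the other one. So $f$ vanishes on $\ell=0$. It is
positive at the profiles of the ball where $\ell>0$. Hence $f$ is a positive
multiple of $\ell$, and its values lie in $\{0,\pm1,\pm2\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{st:local}]
The rational points are dense in $L$. So we can choose a profile
$\mu_0\in G\cap L$ at which two different subsets $E,E'$ of $\Omega$ have the same
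tally only if this happens on the whole of $L$. In that case $1_E-1_{E'}$ is a
linear combination of the $\ell_j$, and by (J) it is one of the $\pm\ell_j$. In a
smooth junction this cannot happen at all.

Three different sets cannot have the same tally at $\mu_0$. Otherwise, three
vectors of the form $\pm\ell_j$ would add up to zero, contrary to linear
independence. So the sets fall into classes of size one or two according to their
tally at $\mu_0$.

Let $N\subseteq G$ be a ball around $\mu_0$ where all the strict inequalities
between tallies persist. By induction on its construction, every max-min
polynomial agrees on $N$ with one that involves a single class. Finally, a max-min
polynomial in two tallies is one of them, their maximum or their minimum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{st:width}]
Take $\mu_0$ and $N$ from Lemma~\ref{st:local}. The ratings of $x$ and $y$ involve
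at most $2k$ revised degrees. On $N$, they are therefore determined by $|\mu|$ and
the tallies of at most $4k$ sets, or $2k$ sets in the smooth case. Let $W$ be the
space spanned by $1$ and the indicator functions of these sets.

Assume that some $\ell_j$ is not in $W$. Then there is a rational vector $\delta$
at which every member of $W$ vanishes but $\ell_j$ does not. For small
$\varepsilon$, the ratings of $x$ and $y$ at $\mu_0\pm\varepsilon\delta$ are the
same as at $\mu_0$, where they are equal to each other by~(i). So at each of these
profiles either both options win or neither does. This contradicts~(ii).

Thus $W$ contains $\ell_1,\dots,\ell_m$. These forms vanish at $\mu_0$ and the
constant $1$ does not. So $m+1\le\dim W$, which gives the stated bounds on $m$.
\end{proof}

\end{document}
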